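# Federated Meta-Learning of Halfspaces Without a Pretrained Model: Efficient Algorithms for Every Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pretrained model (PM) lets a client learn a classifier from a number of examples that does not depend on the input dimension $d$. Many small clients together hold enough information to obtain the same benefit from scratch. Efficient algorithms for doing so, however, have required a margin or Gaussian-like inputs. We remove these assumptions for clients whose classifiers are halfspaces over a common, completely arbitrary input distribution. If the normal vectors lie in an unknown $k$-dimensional subspace, then $O(k\log(1/\epsilon)/\epsilon)$ examples per client suffice for error $\epsilon$. Up to the logarithm, this is optimal even when the subspace is known. The time and the number of clients are $\mathrm{poly}(d)\cdot2^{\mathrm{poly}(k/\epsilon)}$. If the normal vectors are log-concave, a second algorithm runs in fully polynomial time and can replace any sufficiently accurate PM without access to it. Finally, under a lattice assumption, the first result fails when input distributions are client-specific.

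## I. Introduction

Federated learning (FL) is often deployed on clients that have few labeled examples and want different predictors. Yue *et al.* [1] proposed AugFL, which regularizes federated meta-learning with a PM kept at the server in order to lower the data requirement of training from scratch. Their analysis bounds gradient norms and does not say how much data the PM saves. This leaves a basic question: *does a PM give small clients anything that they could not compute together from scratch?*

The standard model for this question is a shared linear representation. Each client labels points of $\mathbb R^d$ by a halfspace, and all normal vectors lie in one $k$-dimensional subspace. A PM that supplies the subspace reduces a client's sample size from about $d$ to about $k$. With unlimited computation, a federation can achieve the same reduction by itself [2], [3]. The known method is a nonconvex search over all representations. To our knowledge, no polynomial-time algorithm was known for arbitrary input distributions, even for $k=2$.

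Two natural approaches meet obstacles. Spectral methods look for linear functions that correlate with the labels. Without a margin, the guaranteed correlation is only $1/\mathrm{poly}(d)$, which a small client cannot use. Pooling similar clients produces an agnostic halfspace problem, which is hard in general even at very low noise [12], [13].

We show how to accumulate polynomially many weak correlations into one that does not depend on $d$. No client ever has to estimate its own weak correlations. The procedure needs only their second moments across clients, which two examples per client provide. Our contributions are as follows.

- **Shared subspace (Theorem 1).** For every common input distribution and every distribution of tasks in a $k$-dimensional subspace, we attain the per-client sample size of the ideal PM, up to a logarithm. The time is $\mathrm{poly}(d)\cdot 2^{\mathrm{poly}(k/\epsilon)}$, where the exponent of $d$ is an absolute constant. No margin, condition number, task diversity or task similarity is assumed.
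- **Arbitrary PMs (Theorem 2).** Suppose the tasks are anti-concentrated and *some* map to $K$ features has linear-probe square loss at most a small constant times $\epsilon^4$. We then reach error $\epsilon$ with $K\cdot\mathrm{poly}(1/\epsilon)$ examples per client, in time $\mathrm{poly}(d,K,1/\epsilon)$. For Gaussian tasks of rank $k$ and fixed $\epsilon$, this is polynomial in both $d$ and $k$.
- **A limit (Proposition 1).** With client-specific input distributions, the problem is cryptographically hard in a range where Theorem 1 runs in polynomial time.

Section II reviews earlier work, and Section III gives the model and the algorithm. Section IV proves the guarantees, Section V instantiates them, and Section VI concludes.

## II. Related Work

**Statistical theory of meta-learning.** The framework is due to Baxter [2]. The closest work is by Aliakbarpour *et al.* [3]. They metalearn halfspaces over a shared linear representation from $k+2$ examples per task and $d\cdot(1/\epsilon)^{O(k)}$ tasks, and give polynomial task bounds for larger samples. They allow task-specific input distributions. Their main learner minimizes the fraction of nonrealizable datasets over all representations, and no efficient implementation is known.

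**Efficient representation learning.** Spectral and alternating methods apply to regression with well-conditioned sub-Gaussian inputs [4]–[6]; see [7] for a recent first-order method. Niu *et al.* [6] also treat logistic models with Gaussian inputs. Cai *et al.* [8] give sharp subspace-estimation rates for regression and classification, which depend on how strongly each direction is represented. For halfspaces, Balcan *et al.* [9] assume log-concave inputs and learn some tasks from scratch. Bairaktari *et al.* [10] assume a margin and shared coordinates. Trace-norm bounds [11] depend polynomially on norms, and hence on the inverse margin.

**Techniques.** Rescaling the inputs and setting aside those already handled goes back to Blum *et al.* [16]. We use Forster's transform [14] in the algorithmic form of [15]. Estimating second moments from two independent parts of each task appears in [17], [6]. We also use top-down tree boosting [18], random hyperplane hashing [19], [20], and clipped residual updates as in multicalibration [21]. The new step is Lemma 2, which carries out the boosting inside a Hilbert space of functions of the client, using only a Gram matrix.

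## III. Federated Meta-Learning From Scratch

### A. Problem Formulation

There are two unknown distributions on $\mathbb R^d$: an input distribution $D$ and a task distribution $\pi$. Each client independently draws $w\sim\pi$. It then draws inputs $x_j\sim D$, independent of each other and of $w$, with labels
$$y_j=Y(w,x_j),\qquad Y(w,x)=\operatorname{sign}(w\cdot x).$$
We assume $w\cdot x\ne0$ almost surely. Thresholds are included by appending a constant coordinate.

A *meta-model* is a rule $\psi(S,x)\in[-1,1]$ that takes a client's support set $S$ and a query $x$. Its error is
$$\operatorname{err}(\psi)=\Pr[\operatorname{sign}\psi(S,x)\neq Y(w,x)]$$
for a new client and a new input. The server may sample unlabeled inputs from $D$, for instance from additional clients. Running times count operations on real numbers and also bound the cost of evaluating $\psi$.

### B. PeelFL: Amplifying Weak Correlations Across Clients

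Let $z$ be a random client state, independent of the query $x$. It consists of $w$ and possibly a support set. Let $H=L^2(z)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Euclidean norms are written $|\cdot|$.

A *residual* is a function $r(z,x)\in[-2,2]$. We write $r_x=r(\cdot,x)\in H$. For a bounded feature map $\Phi:\mathbb R^d\to\mathbb R^N$, define
$$\Sigma=\mathbb E_x\Phi(x)\Phi(x)^\top,\qquad b(z)=\mathbb E_x\Phi(x)r(z,x),\qquad G=\mathbb E_z\,b(z)b(z)^\top .$$
With unlimited data, a client would obtain the ridge fit
$$F(z,x)=\Phi(x)^\top(\Sigma+I)^{-1}b(z).$$
A small client cannot compute $F$. The following quantities, however, depend only on $\Phi$, $\Sigma$ and $G$:
$$\theta(x)=G^{1/2}(\Sigma+I)^{-1}\Phi(x),\qquad s(x)=|\theta(x)|^2,\qquad W=\operatorname{tr}\big((\Sigma+I)^{-1}G\big).$$
Direct substitution gives
$$s(x)=\|F_x\|^2,\qquad \mathbb E_xs(x)\le W,\qquad \mathbb E_x\langle r_x,F_x\rangle=W.\tag{1}$$

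**1) Feature discovery.** The next routine repeatedly adds features on the inputs where the fit is still small. Its parameters are a computable function $c:\mathbb R^d\to[0,1]$ and a number $\kappa\in(0,1]$.

> **Algorithm 1: Peel$(r,c,\kappa)$.** Set $\tau=\kappa/64$ and start with no features. Repeat:
> 1. Estimate $\Sigma$ and $G$ from fresh clients, so that $|\hat W-W|\le\tau$ and $\sup_x|\hat s(x)-s(x)|\le\tau$.
> 2. If $\hat W\ge\kappa/32$, return $\Phi$.
> 3. Let $\Omega=\{x: c(x)^2\ge4(\hat s(x)+\tau)+\kappa/4\}$.
> 4. Append to $\Phi$ the Forster features $q$ of $\Omega$ given by Lemma 1.

**2) Partitioning.** For a cell $C\subseteq\mathbb R^d$, let $D_C$ be $D$ conditioned on $C$, and let $\mu_C(w)=\mathbb E_{D_C}Y(w,x)$. Define the *impurity* of a cell and of a partition by
$$\operatorname{imp}(C)=1-\|\mu_C\|^2,\qquad \operatorname{imp}(\mathcal P)=\sum_{C\in\mathcal P}D(C)\operatorname{imp}(C).$$
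Under $D_C$, the residual $r=Y-\mu_C$ has
$$G=\mathbb E\big[y_1y_2\,(\Phi(x_1)-\mathbb E\Phi)(\Phi(x_2)-\mathbb E\Phi)^\top\big].\tag{2}$$
This matrix is estimated from clients whose first two inputs lie in $C$. Selecting these clients does not change the law of $w$.

> **Algorithm 2: PeelFL.** Set $\kappa=\epsilon^3/(128k)$, $R=\lceil C_0k/\kappa^2\rceil$ and $J=\lceil 2^{19}\kappa^{-2}\ln(1/\epsilon)\rceil$, where $C_0$ is a large absolute constant. Start with $\mathcal P=\{\mathbb R^d\}$.
> 1. Repeat $J$ times: split every cell $C$ as follows.
>    - Run Peel$(Y-\mu_C,\sqrt\kappa,\kappa)$ under $D_C$, and estimate $\theta$ uniformly to within $\kappa/512$.
>    - Project $\hat\theta(x)$ onto the unit ball. Append a nonnegative coordinate to obtain a unit vector $\vartheta(x)$.
>    - Draw standard Gaussian vectors $\xi_1,\dots,\xi_R$. Split $C$ by the signs of the $\xi_i\cdot\vartheta(x)$.
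>
>    If a split exceeds the budget fixed in the proof of Theorem 1, leave the cell whole.
> 2. Define the *key* of $(S,x)$ as the cells and labels of the $m$ support points, together with the cell of $x$. From fresh clients with $m+1$ examples, store the first query label seen for each key.
> 3. Predict the stored label, or $+1$ for an unseen key.

## IV. Performance Analysis

We use the following standard facts [23], [24] about a class of $\{\pm1\}$-valued functions of VC dimension at most $k$.

- Empirical means over $n$ samples converge uniformly at rate $O(\sqrt{(k+\log(1/\delta))/n})$, with probability $1-\delta$.
- The $L^2$ covering numbers are $(2/t)^{O(k)}$ at every radius $t\le1$, under every distribution. By Dudley's bound, every $1$-Lipschitz Euclidean image of the class has Gaussian width $O(\sqrt k)$.
- Empirical risk minimization on $m\ge k$ examples has expected error at most $2\,\mathrm{opt}+O(k\log(em/k)/m)$.

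Every feature produced by Peel has absolute value at most one. Thus $\Sigma$ and $G$ can be estimated to spectral error $\eta$ from $\mathrm{poly}(N,1/\eta,\log(1/\delta))$ samples, and we take the estimates to be positive semidefinite. We have $\|(\Sigma+I)^{-1}\|_{\rm op}\le1$ and $\|\hat G^{1/2}-G^{1/2}\|_{\rm op}\le\|\hat G-G\|_{\rm op}^{1/2}$. Hence the uniform estimates of $W$, $s$ and $\theta$ required above have polynomial cost.

### A. Convergence Properties

**Lemma 1 (Forster features).** *Let $P$ be a distribution on $\mathbb R^d\setminus\{0\}$, and let $P(\Omega)=p>0$. From $\mathrm{poly}(d,\log(1/\delta))$ samples conditioned on $\Omega$, one can compute in polynomial time a subspace $V\neq\{0\}$ and a linear bijection $A:V\to\mathbb R^{\dim V}$ such that, with probability $1-\delta$,*
$$q(x)=\mathbf 1\{x\in\Omega\cap V\}\frac{Ax}{|Ax|}\qquad\text{satisfies}\qquad \mathbb E_P\,qq^\top\succeq\frac p{4d}I.$$

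The proof is in the Appendix.

**Definition 1 (Advantage).** A residual $r$ has *advantage $c$ up to mass $\beta$* if there is a linear map $x\mapsto\ell_x\in H$ such that
$$\ell_x\ne0\qquad\text{and}\qquad\langle r_x,\ell_x\rangle\ge c(x)\|\ell_x\|$$
for all $x$ outside a set of probability at most $\beta$.

The algorithm does not know $\ell$, and $\|\ell_x\|$ may vary over arbitrarily many orders of magnitude. The next lemma nevertheless gives a correlation that is free of $d$.

**Lemma 2 (Amplification).** *Suppose that $r$ has advantage $c$ up to mass $\beta\le\kappa^{3/2}/(400d)$, and that $\mathbb E\,c(x)^2\ge\kappa$. With probability $1-\delta$, Peel stops after $O(d^2/\kappa^3)$ iterations and returns features with $W\ge\kappa/64$. It uses $\mathrm{poly}(d,1/\kappa,\log(1/\delta))$ samples, operations and evaluations of $c$.*

The proof is in the Appendix.

### B. Adaptation Performance

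**Assumption 1 (Shared representation).** The distribution $\pi$ is supported on an unknown subspace $U$ of dimension at most $k$.

**Lemma 3 (Splitting).** *Let Assumption 1 hold, and let $\operatorname{imp}(C)\ge\epsilon$. Given $\mathrm{poly}(d,k,1/\epsilon)$ two-example clients under $D_C$, the split in Algorithm 2 lowers the average impurity within $C$ by at least $2^{-19}\kappa^2$ in expectation.*

The proof is in the Appendix.

**Theorem 1 (Distribution-free meta-learning).** *Under Assumption 1, there is an algorithm that, for every $D$ and every $\epsilon\in(0,1/2)$, outputs a meta-model with $\mathbb E\operatorname{err}(\psi)\le\epsilon$. Every client, in training and at test time, holds*
$$O\!\left(\frac{k\log(1/\epsilon)}{\epsilon}\right)$$
*examples. The running time and the number of clients are at most*
$$\mathrm{poly}(d)\cdot2^{\mathrm{poly}(k/\epsilon)}.$$

*Proof.* We show that Algorithm 2 has expected error at most $9\epsilon$, and then rescale $\epsilon$.

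*The partition.* There are never more than $M=2^{RJ}$ cells. Call a cell *eligible* if $D(C)\ge\epsilon/M$ and $\operatorname{imp}(C)\ge\epsilon$. A client has its first two inputs in a given eligible cell with probability at least $(\epsilon/M)^2$. A budget of $\mathrm{poly}(d,k,M/\epsilon)$ clients and operations per split therefore suffices for Lemma 3.

The eligible cells have total mass at least $\operatorname{imp}(\mathcal P)-2\epsilon$. Splitting any other cell cannot increase impurity. Let $\mathcal P_j$ be the partition after $j$ levels. By Lemma 3,
$$\mathbb E\operatorname{imp}(\mathcal P_{j+1})-2\epsilon\le(1-2^{-19}\kappa^2)\big(\mathbb E\operatorname{imp}(\mathcal P_j)-2\epsilon\big).$$
Thus $\mathbb E\operatorname{imp}(\mathcal P_J)\le3\epsilon$.

*Some rule based on keys is accurate.* Fix $\mathcal P=\mathcal P_J$, and let $C(x)$ be the cell of $x$. Draw a representative $x_C\sim D_C$ for each cell of positive mass. Averaged over the representatives,
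$$\Pr[Y(w,x)\ne Y(w,x_{C(x)})]=\operatorname{imp}(\mathcal P)/2 .$$
Fix representatives that attain at most this value.

The class $\{C\mapsto\operatorname{sign}(v\cdot x_C):v\in U\}$ has VC dimension at most $k$. Empirical risk minimization over this class depends on $(S,x)$ only through the key. For a suitable $m=O(k\log(1/\epsilon)/\epsilon)$, its error averaged over $w$ is at most $\operatorname{imp}(\mathcal P)+\epsilon$. The Bayes rule given the key does at least as well.

*The table is nearly as accurate.* There are at most $M'=(2M)^{m+1}$ keys. Fill the table from $T'=\lceil M'/\epsilon\rceil$ clients. If the keys have probabilities $p_i$, a new key is unseen with probability $\sum_ip_i(1-p_i)^{T'}\le M'/T'\le\epsilon$.

For a seen key, the stored label and the new label are conditionally independent with the same law. If that law gives probability $p$ to $+1$, they disagree with probability $2p(1-p)\le2\min(p,1-p)$. This is at most twice the Bayes error. Altogether,
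$$\mathbb E\operatorname{err}(\psi)\le2(3\epsilon+\epsilon)+\epsilon=9\epsilon.$$
Finally, $M'=2^{\mathrm{poly}(k/\epsilon)}$. ∎

For $k\ge2$ and small $\epsilon$, a client that knows $U$, $D$ and $\pi$ can still need $\Omega(k/\epsilon)$ examples [25]. With enough clients, Theorem 1 therefore leaves any PM at most a logarithmic factor to save in the worst case. The partition, which is the only part that depends on $d$, is learned from two examples per client. One example would carry no information about $U$ when $\pi$ is symmetric.

### C. Matching an Arbitrary Pretrained Model

We now drop Assumption 1 and obtain a fully polynomial algorithm. The input distribution remains arbitrary.

**Assumption 2 (Anti-concentrated tasks).** We have $\mathbb E|w|^2<\infty$. For some $\Lambda\ge1$, almost every $x$ and every $\eta>0$,
$$\Pr_w\big[\,|w\cdot x|\le\eta\,\|w\cdot x\|\,\big]\le\Lambda\eta .$$

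Every log-concave $\pi$ satisfies this with an absolute constant $\Lambda$, whatever its mean and covariance [26].

**Assumption 3 (A good PM exists).** Some square-integrable $f:\mathbb R^d\to\mathbb R^K$ satisfies
$$\mathbb E_w\min_{a\in\mathbb R^K}\mathbb E_x\big(Y(w,x)-a\cdot f(x)\big)^2\le\alpha .$$

The map $f$ is unknown and need not be efficiently computable.

In this subsection, $z=(w,S)$, $r=Y-\psi$ and $\mathcal L(\psi)=\mathbb E\,r^2$. Note that $\operatorname{err}(\psi)\le\mathcal L(\psi)$. The matrix $G$ is estimated from two examples per client held out from $S$.

**Lemma 4 (Refinement).** *Let Assumption 3 hold with $\alpha\le\kappa/5000$. Suppose Peel returns features with $W\ge\kappa/64$ for the residual $Y-\psi$. In time $\mathrm{poly}(N,K,1/\kappa,1/\delta)$, counting evaluations of $\Phi$ and $\psi$ as single steps, one can construct a meta-model $\psi'$ that uses $\lceil5000K/\kappa\rceil$ more support points and satisfies*
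$$\mathcal L(\psi')\le\mathcal L(\psi)-\kappa/384$$
*with probability $1-\delta$.*

The proof is in the Appendix.

**Theorem 2 (Replacing the PM).** *Let Assumptions 2 and 3 hold with $\alpha\le\epsilon^4/(10^8\Lambda^2)$. There is an algorithm that, given $K,\Lambda,\epsilon,\delta$, outputs $\psi$ with $\operatorname{err}(\psi)\le\epsilon$ with probability $1-\delta$. Every client holds $O(\Lambda^4K/\epsilon^8)$ examples. The running time and the number of clients are $\mathrm{poly}(d,K,\Lambda/\epsilon,1/\delta)$.*

*Proof.* Set $\kappa=\epsilon^4/(2^{14}\Lambda^2)$, so that $\alpha\le\kappa/5000$. Start from $\psi=0$, for which $\mathcal L=1$. Define the uncertainty
$$u(x)=\mathbb E_z\big[1-\psi(S,x)^2\big],\qquad\bar u=\mathbb E_xu(x).$$
In each round, estimate $\mathcal L$ and $\bar u$ to within $\epsilon/100$. Stop if the estimate of $\mathcal L$ is at most $0.99\epsilon$. Otherwise $\mathcal L\ge0.98\epsilon$, and there are two cases.

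*Case 1: the estimate of $\bar u$ is at most $\epsilon/2$.* Since $\mathcal L=\bar u+2\mathbb E[\psi(\psi-Y)]$, we have $\mathbb E[\psi(\psi-Y)]\ge\epsilon/5$. Replacing $\psi$ by $(1-\epsilon/5)\psi$ lowers $\mathcal L$ by at least $\epsilon^2/25$.

*Case 2: the estimate of $\bar u$ exceeds $\epsilon/2$.* Take $\ell_x=w\cdot x$. Because $|\psi|\le1$,
$$r\,\ell_x=(1-Y\psi)|\ell_x|\ge\tfrac12(1-\psi^2)|\ell_x| .$$
Discard the event $|\ell_x|\le\eta\|\ell_x\|$, with $\eta=u(x)/(2\Lambda)$. Assumption 2 gives
$$\langle r_x,\ell_x\rangle\ge\frac\eta2\big(u(x)-\Lambda\eta\big)\|\ell_x\|=\frac{u(x)^2}{8\Lambda}\|\ell_x\| .\tag{3}$$

Estimate $u$ by an average $\hat u$ over polynomially many fresh support sets. Put $\beta=\kappa^{3/2}/(400d)$. By the Hoeffding and Markov inequalities, with high probability $|\hat u-u|\le\epsilon/10$ outside a set of mass $\beta$. Define
$$c(x)=\frac{(\hat u(x)-\epsilon/10)_+^2}{8\Lambda}.$$
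By (3), $r$ has advantage $c$ up to mass $\beta$. Moreover,
$$\mathbb E(\hat u-\epsilon/10)_+\ge\bar u-\epsilon/5-\beta\ge\epsilon/4,$$
so Jensen's inequality gives $\mathbb E\,c^2\ge\kappa$. Lemmas 2 and 4 now lower $\mathcal L$ by $\kappa/384$.

There are therefore at most $384/\kappa$ updates, and the support set has size $O(K/\kappa^2)$. A union bound over polynomially many estimates controls the failure probability.

The recursion does not inflate the running time. Each refinement in Lemma 4 adds one inner product $g(x)\cdot v(S)$ and clips the result. For a given $x$, the vectors $g(x)$ are computed once, in round order, and reused. The same holds for the vectors $v(S)$ of a given support set. ∎

### D. When the Pretrained Model Is Needed

The common input distribution cannot simply be dropped from Theorem 1. We use the subexponential hardness of learning with errors (LWE) [27].

**Assumption 4 (LWE).** There are an even modulus $Q=\mathrm{poly}(n)$ and an integer error distribution on $(-Q/4,Q/4)$ with the following property. For every $\gamma<1$, no algorithm running in time $2^{n^\gamma}$ distinguishes samples $(a,\ a\cdot t+e\bmod Q)$ from uniform samples with advantage $1/100$ for all large $n$. Here each $a$ and the secret $t$ are uniform in $\mathbb Z_Q^n$.

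The reduction below represents decryption by a polynomial threshold, as in [22]. It lowers the degree by giving up on atypical inputs, as in [12], [13]. An error-locator polynomial of Berlekamp–Welch type then repairs those inputs.

**Proposition 1.** *Let Assumption 4 hold and fix $\zeta\in(0,1)$. Suppose each client draws its input distribution jointly with $w$. No $\mathrm{poly}(d)$-time algorithm has expected error at most $0.4$ on all instances of Assumption 1 with $k\le(\log d)^\zeta$ and $2^{(\log d)^{1-\zeta}}$ examples per client.*

*Proof.* Put $B=2^{\lceil n^{1-\zeta/3}\rceil}$ and $k=\lceil n^{\zeta/3}\rceil$. Given a sample $(a,b)$, draw a uniform label $y$ and set $b'=b+(Q/2)\mathbf 1\{y=-1\}\bmod Q$. Let $h$ be the integer vector that lists $b'$ and all residues $2^la_i\bmod Q$, for $0\le l<\log_2 Q$.

Let $t_{il}$ be the bits of the secret. The function
$$Z(h)=b'-\sum_{i,l}t_{il}\,(2^la_i\bmod Q)$$
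is linear in $h$. For LWE samples, $y=\operatorname{sign}\cos(2\pi Z/Q)$, and this cosine is nonzero.

The contributions of different indices $i$ are independent and have range $O(Q\log Q)$. By Hoeffding's inequality, with probability at least $1-B^{-2}$ the value $Z$ lies in an interval, determined by $t$, of length $O(Q\log Q\sqrt{n\log B})$. Let $P$ be a polynomial whose roots are exactly the zeros of the cosine in this interval, and which has the same sign there. Its degree is at most $n_0=\Theta(\log Q\sqrt{n\log B})$.

Build each client from $B$ samples. Its distribution is uniform on the labeled points
$$x_j=\mathrm{mon}(h_j)\otimes(1,j,\dots,j^{k-1}),\qquad j=1,\dots,B,$$
where $\mathrm{mon}$ lists all monomials of degree at most $n_0$. For large $n$,
$$\sqrt n\le\log d\le O(n^{1-\zeta/6}\log^2n).$$
Hence $k\le(\log d)^\zeta$, $B\le d$, and a support set has at most $B/10$ points.

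Let $E$ be the set of indices $j$ with $\operatorname{sign}P(Z(h_j))\ne y_j$. In the LWE case, $\Pr[|E|\ge k/2]\le B^{-k/2}\le2^{-n/2}$. When $|E|<k/2$, every label $y_j$ is the sign of
$$P(Z(h_j))\prod_{i\in E}\big((j-i)^2-\tfrac14\big).$$
This expression is nonzero and linear in $x_j$. Its coefficient vector lies in the $k$-dimensional space $\{\mathrm{coef}(P\circ Z)\}\otimes\mathbb R^k$, which is common to all clients.

Conditioning $\mathrm{poly}(d)$ clients on $|E|<k/2$ changes their joint law by $o(1)$. The learner therefore has error at most $0.4+o(1)$ on LWE samples. On uniform samples, the labels are independent fair signs given the points. The query is unseen with probability at least $0.9$, so the error is at least $0.45$. Checking one prediction contradicts Assumption 4. ∎

On these instances, a PM that supplies $U$ gives constant error from $O(k)$ examples, by linear programming. For small $\zeta$, Theorem 1 would run in polynomial time at the same value of $k$.

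## V. Instantiation

**Gaussian tasks.** A shared initialization with random client-specific deviations corresponds to $\pi=\mathcal N(w_0,\Sigma_0)$.

**Corollary 1.** *Suppose $\Sigma_0$ has rank at most $k$, where $k\ge1$. For every $D$, expected error $\epsilon$ is attainable with $(k+1)^{O(\epsilon^{-8})}$ examples per client, in time $\mathrm{poly}(d)\cdot(k+1)^{O(\epsilon^{-8})}$.*

*Proof.* Write $w$ as an affine function of a standard Gaussian $a\in\mathbb R^k$. For each $x$, the label is a threshold function of $a$.

Two Gaussians with correlation $1-1/n$ fall on different sides of any fixed threshold with probability $O(n^{-1/2})$. By the Hermite formula for noise stability, the Hermite weight above degree $n$ is therefore $O(n^{-1/2})$, uniformly in $x$. Let $f(x)$ list the Hermite coefficients of degree at most $n$. Assumption 3 then holds with $K\le(k+1)^n$ and $\alpha=O(n^{-1/2})$. Apply Theorem 2 with accuracy and failure probability $\epsilon/2$, and with $n=O(\epsilon^{-8})$. ∎

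**Latent classes.** Suppose the inputs fall into $K$ unknown classes. Suppose also that, on average over clients, the labels differ from a class-wise constant labeling on at most an $\alpha/4$ fraction of inputs. The class indicators then satisfy Assumption 3. For log-concave tasks, Theorem 2 gives error $O(\alpha^{1/4})$ in time $\mathrm{poly}(d,K,1/\alpha)$, whatever the shapes of the classes.

## VI. Conclusion

Over a common input distribution, clients with few examples can efficiently obtain the dimension-free sample size that a PM would give them, with no margin and no restriction on that distribution. With client-specific inputs, a PM can provide a benefit that no efficient federation reproduces, assuming LWE.

Our learners are improper, assume noiseless labels, and carry no privacy guarantee. Their polynomial exponents are large. The main remaining question is whether the running time in Theorem 1 can be made polynomial in $k$ and $1/\epsilon$.

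## References

[1] S. Yue, Z. Qin, Y. Deng, J. Ren, Y. Zhang, and J. Zhang, "AugFL: Augmenting federated learning with pretrained models," arXiv:2503.02154, 2025.

[2] J. Baxter, "A model of inductive bias learning," *JAIR*, 2000.

[3] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman, "Metalearning with very few samples per task," *COLT*, 2024.

[4] N. Tripuraneni, C. Jin, and M. Jordan, "Provable meta-learning of linear representations," *ICML*, 2021.

[5] L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai, "Exploiting shared representations for personalized federated learning," *ICML*, 2021.

[6] X. Niu, L. Su, J. Xu, and P. Yang, "Learning with shared representations: Statistical rates and efficient algorithms," arXiv:2409.04919.

[7] S. Ding, F. Du, and C. Fang, "Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation," arXiv:2605.00473, 2026.

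[8] T. Cai, A. Chakraborty, and S. Kpotufe, "The geometry of multitask learning: Sharp rates for shared subspace estimation," arXiv:2610.40713, 2026.

[9] M.-F. Balcan, A. Blum, and S. Vempala, "Efficient representations for lifelong learning and autoencoding," *COLT*, 2015.

[10] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou, "Multitask learning via shared features: Algorithms and hardness," *COLT*, 2023.

[11] M. Pontil and A. Maurer, "Excess risk bounds for multitask learning with trace norm regularization," *COLT*, 2013.

[12] A. Daniely, "Complexity theoretic limitations on learning halfspaces," *STOC*, 2016.

[13] S. Tiegel, "Hardness of agnostically learning halfspaces from worst-case lattice problems," *COLT*, 2023.

[14] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *JCSS*, 2002.

[15] I. Diakonikolas, C. Tzamos, and D. Kane, "A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning," *STOC*, 2023.

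[16] A. Blum, A. Frieze, R. Kannan, and S. Vempala, "A polynomial-time algorithm for learning noisy linear threshold functions," *Algorithmica*, 1998.

[17] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh, "Meta-learning for mixed linear regression," *ICML*, 2020.

[18] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," *JCSS*, 1999.

[19] M. Charikar, "Similarity estimation techniques from rounding algorithms," *STOC*, 2002.

[20] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.*, 2014.

[21] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," *ICML*, 2018.

[22] A. Klivans and A. Sherstov, "Cryptographic hardness for learning intersections of halfspaces," *JCSS*, 2009.

[23] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

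[24] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM: Probab. Stat.*, 2005.

[25] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, "A general lower bound on the number of examples needed for learning," *Inf. Comput.*, 1989.

[26] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

[27] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *JACM*, 2009.

## Appendix

### Proof of Lemma 1

We use the approximate Forster decomposition of [15]. Given a multiset $X$ of $n$ nonzero points in $\mathbb R^d$, it finds $V$ and $A$, in randomized strongly polynomial time, such that
$$|X\cap V|\ge\frac{n\dim V}d,\qquad\frac1{|X\cap V|}\sum_{x\in X\cap V}\frac{(Ax)(Ax)^\top}{|Ax|^2}\succeq\frac I{2\dim V}.$$
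The output can be checked, so repetition reduces the failure probability. On our sample, the mean of $(v\cdot q)^2$ is thus at least $1/(2d)$ for every unit vector $v$.

Each set $\{x\in V:(v\cdot Ax)^2>t|Ax|^2\}$ is defined by two quadratic inequalities. As $V,A,v,t$ vary, these sets therefore have VC dimension $O(d^2)$. Apply uniform convergence with error $1/(4d)$ and integrate over $t\in[0,1]$. This gives $\mathbb E[(v\cdot q)^2\mid\Omega]\ge1/(4d)$ for all unit $v$. ∎

### Proof of Lemma 2

Condition on the success of all estimates and all calls to Lemma 1. On termination, $W\ge\kappa/32-\tau=\kappa/64$.

Completing the square gives
$$W=\max_{a\in H^N}\Big\{\mathbb E\,r^2-\mathbb E\big(r-\Phi(x)\cdot a(z)\big)^2-\mathbb E|a(z)|^2\Big\}\le4,\tag{4}$$
and the maximizer satisfies $\Phi\cdot a=F$. It suffices to show that each nonterminal iteration raises $W$ by at least $\gamma^2/2$, where $\gamma=\kappa^{3/2}/(100d)$.

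*The set $\Omega$ is large.* In a nonterminal iteration, $W\le3\kappa/64$. Outside $\Omega$ we have $c^2<4s+8\tau+\kappa/4$. By (1),
$$\kappa\le\mathbb E\,c^2\le D(\Omega)+4W+8\tau+\kappa/4\le D(\Omega)+9\kappa/16 .$$
So $D(\Omega)\ge\kappa/3$, and rejection sampling from $\Omega$ is efficient. Lemma 1 gives
$$\mathbb E\,qq^\top\succeq\frac\kappa{12d}I.$$
On $\Omega$ we also have $\|F_x\|\le c(x)/2$ and $c(x)\ge\sqrt\kappa/2$.

*The new features correlate with $r-F$.* The set $\Omega\cap V$ has mass greater than $\beta$, so $\ell$ does not vanish identically on $V$. Let $L:\mathbb R^{\dim V}\to H$ be the map $\ell\circ A^{-1}$, scaled to have Hilbert–Schmidt norm one.

For $x\in\Omega\cap V$, the vector $Lq(x)$ is a positive multiple of $\ell_x$ and has norm at most one. If $x$ also lies outside the exceptional set of Definition 1, then
$$\langle r_x-F_x,Lq(x)\rangle\ge\frac{c(x)}2\|Lq(x)\|\ge\frac{\sqrt\kappa}4\|Lq(x)\|^2 .$$
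At exceptional points the left side is at least $-5/2$. Outside $\Omega\cap V$ it is zero. Since $\mathbb E\|Lq\|^2\ge\kappa/(12d)$,
$$\mathbb E_x\langle r_x-F_x,Lq(x)\rangle\ge\frac{\kappa^{3/2}}{48d}-3\beta\ge\gamma .$$

Let $v(z)=\mathbb E_x\,q(x)\big(r(z,x)-F(z,x)\big)$. The last expectation equals $\sum_i\langle v_i,Le_i\rangle$, where the $e_i$ are the coordinate vectors. By Cauchy–Schwarz, $\mathbb E|v|^2\ge\gamma^2$.

*The potential increases.* In (4), keep the old coefficients and give $q$ the coefficient $v/2$. Since $|q|\le1$, the objective increases by
$$\mathbb E|v|^2-\tfrac14\mathbb E(q\cdot v)^2-\tfrac14\mathbb E|v|^2\ge\gamma^2/2 .$$
There are thus at most $8/\gamma^2$ nonterminal iterations, and each adds at most $d$ features. ∎

### Proof of Lemma 3

Work under $D_C$, with $z=w$ and $r=Y-\mu_C$.

*Step 1: the residual has advantage $\sqrt\kappa$.* The set $E=\{w:1-\mu_C(w)^2\ge\epsilon/2\}$ has $\pi(E)\ge\epsilon/2$. For the analysis only, apply Lemma 1 to $\pi$ on $U$ and the set $E$. This gives $V$ and $A$ such that, with $\lambda(w)=\mathbf 1\{w\in E\cap V\}/|Aw|$,
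$$q(w)=\lambda(w)Aw\qquad\text{satisfies}\qquad\mathbb E\,qq^\top\succeq\frac\epsilon{8k}I .$$

Set $\ell_x(w)=\lambda(w)\,w\cdot x$. This is linear in $x$, and it is nonzero in $H$ for almost every $x$. It equals $q(w)\cdot x'$, where $x'=(A^{-1})^\top x$. Hence $|\ell_x|\le|x'|$ pointwise, and $\|\ell_x\|^2\ge\epsilon|x'|^2/(8k)$. It follows that
$$\mathbb E_w|\ell_x|\ge\frac{\|\ell_x\|^2}{|x'|}\ge\sqrt{\frac\epsilon{8k}}\,\|\ell_x\| .$$

On $E$ we have $1-|\mu_C|\ge\epsilon/4$, and $\ell_x$ vanishes outside $E$. So $r\,\ell_x=(1-Y\mu_C)|\ell_x|\ge(\epsilon/4)|\ell_x|$ pointwise. Therefore $\langle r_x,\ell_x\rangle\ge\sqrt\kappa\,\|\ell_x\|$.

By Lemma 2 and (2), with probability at least $1/2$ we obtain both $W\ge\kappa/64$ and the required estimate $\hat\theta$. We choose the sample sizes so that this event also includes collecting enough clients within the budget. Condition on the event.

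*Step 2: the unit vectors $\vartheta(x)$ correlate with the residual.* The map $v\mapsto v\cdot b$ from $\mathbb R^N$ to $H$ has Gram matrix $G$. By polar decomposition it equals $O^*G^{1/2}$, for some contraction $O:H\to\mathbb R^N$. Thus $F_x=O^*\theta(x)$, and (1) gives $\mathbb E_x[Or_x\cdot\theta(x)]=W$.

Projection onto the unit ball is $1$-Lipschitz. It moves $\theta$ by $(|\theta|-1)_+\le|\theta|^2/4$. Put $\rho_x=(Or_x,0)\in\mathbb R^{N+1}$, so that $|\rho_x|\le2$. Using (1) again,
$$\mathbb E_x[\rho_x\cdot\vartheta(x)]\ge W-\frac W2-\frac{2\kappa}{512}\ge\frac\kappa{256}.\tag{5}$$

*Step 3: the random signs retain this correlation.* Let $C'(x)$ be the part containing $x$, and let $\nu(x)$ be the mean of $\rho$ over that part. Then $\nu(x)$ lies in the closed convex hull $\mathcal K$ of the vectors $\rho_x$.

These vectors form a $1$-Lipschitz image of the class $\{w\mapsto Y(w,x)\}$ on $U$, which has VC dimension at most $k$. Hence $\mathcal K$ has Gaussian width $O(\sqrt k)$. Symmetrization and the contraction inequality give
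$$\mathbb E_\xi\sup_{v\in\mathcal K}\Big[\frac1R\sum_i|\xi_i\cdot v|-\sqrt{2/\pi}\,|v|\Big]\le\frac2{\sqrt R}\,\mathbb E\sup_{v\in\mathcal K}\xi_1\cdot v=O\big(\sqrt{k/R}\big).$$

For a unit vector $\vartheta$, we have $\mathbb E[(\xi\cdot\rho)\operatorname{sign}(\xi\cdot\vartheta)]=\sqrt{2/\pi}\,\rho\cdot\vartheta$. The signs are constant on each part. Therefore (5) yields
$$\begin{aligned}
\sqrt{2/\pi}\,\frac\kappa{256}&\le\mathbb E_{\xi,x}\frac1R\sum_i(\xi_i\cdot\rho_x)\operatorname{sign}(\xi_i\cdot\vartheta(x))\\
&=\mathbb E_{\xi,x}\frac1R\sum_i(\xi_i\cdot\nu(x))\operatorname{sign}(\xi_i\cdot\vartheta(x))\\
&\le\sqrt{2/\pi}\;\mathbb E|\nu(x)|+O\big(\sqrt{k/R}\big).
\end{aligned}$$
For large enough $C_0$, this gives $\mathbb E|\nu(x)|\ge\kappa/512$.

The decrease in impurity equals $\mathbb E_x\|\mu_{C'(x)}-\mu_C\|^2$. Since $O$ is a contraction, it is at least $\mathbb E_x|\nu(x)|^2$. Its expectation over $\xi$ is thus at least $2^{-18}\kappa^2$. The event we conditioned on has probability at least $1/2$, and impurity never increases, so the lemma follows. ∎

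### Proof of Lemma 4

Take an estimate with $\|\hat\Sigma-\Sigma\|_{\rm op}\le1$, and set $g=(\hat\Sigma+2I)^{-1/2}\Phi$. We have $\Sigma+I\preceq\hat\Sigma+2I\preceq3(\Sigma+I)$. With $t(z)=\mathbb E_x\,g(x)r(z,x)$, it follows that
$$\mathbb E\,gg^\top\preceq I,\qquad\mathbb E|t|^2\ge W/3\ge\kappa/192 .$$

The map $h\mapsto\mathbb E_x[gh]$ is a contraction from $L^2(D)$ to $\mathbb R^N$. By Assumption 3, the vector $t_Y(w)=\mathbb E_x\,g(x)Y(w,x)$ is therefore within mean squared distance $\alpha$ of a fixed subspace of dimension at most $K$.

Estimate the matrix $\mathbb E\,t_Yt_Y^\top=\mathbb E[y_1y_2\,g(x_1)g(x_2)^\top]$ to spectral error $\kappa/(10^4K)$. Let $\Pi$ project onto the top $\min(K,N)$ eigenvectors of the estimate. Then
$$\mathbb E|(I-\Pi)t_Y|^2\le\alpha+\kappa/5000\le2\kappa/5000 .$$

Store $n'$ unlabeled inputs $\tilde x_i\sim D$ in the meta-model. A client uses $n=\lceil5000K/\kappa\rceil$ further examples to form
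$$v=\frac1n\sum_{j=1}^n\Pi g(x_j)y_j-\frac1{n'}\sum_{i=1}^{n'}g(\tilde x_i)\psi(S,\tilde x_i).$$
The first average has total variance at most $\operatorname{tr}(\Pi\,\mathbb E\,gg^\top)/n\le\kappa/5000$. The second has expected squared error at most $N/n'$. For polynomial $n'$, Markov's inequality makes its squared error, averaged over $z$, at most $\kappa/5000$ with probability $1-\delta/2$. Combining the three errors,
$$\mathbb E|v-t|^2\le3(2+1+1)\kappa/5000\le\kappa/384 .$$

Let $\psi'$ be $\psi+g(x)\cdot v$ clipped to $[-1,1]$. Clipping cannot increase the distance to $Y$, and $v$ is independent of the query. Hence
$$\begin{aligned}
\mathcal L(\psi')&\le\mathcal L(\psi)-2\mathbb E[v\cdot t]+\mathbb E|v|^2\\
&=\mathcal L(\psi)-\mathbb E|t|^2+\mathbb E|v-t|^2\le\mathcal L(\psi)-\kappa/384 .
\end{aligned}$$
∎
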